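# Queue Size and Throughput in Cooperative Relay Networks: A Square-Root Law for the Many-Relay Downlink

Claude

*Autonomous unpublished manuscript*

## Abstract

A relay that forwards precoded signals must hold them until the fading state for which they were prepared occurs. Keeping a queue for every state requires storage that is exponential in the number of relays. This paper determines, to within a factor of two, the sum throughput that is possible without such storage in a two-hop Gaussian downlink. The network has $N$ relays, each fed by a noiseless link of rate $c$, and $K$ destinations. The fading is i.i.d. over relays and blocks and is known causally, data received in a block can be forwarded only in later blocks, and the total relay power scales as $1/N$.

For fixed $K$ and $N\to\infty$, we prove that no code with average relay backlog $e^{o(N)}$ achieves more than twice the throughput of decode-and-forward with bounded bit queues. The code may be nonlinear, may be arbitrarily long, and may use feedback. At fixed power per destination, the limiting throughput is therefore of order $\sqrt K$, whereas backlog $e^{O(N)}$ gives order $K$. For four-phase fading, we also prove a separation of $O(K^{3/4})$ against order $K$ when $K$ grows with $N$, with $N\ge K^7$ and backlog at most $\exp(N/(40K^6))$.

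## I. Introduction

The network layer usually treats the physical layer as a collection of bit pipes. Jose and Vishwanath [1] argued that this view is inadequate for cooperative relaying, because relays may store functions of codewords that are useful only in particular fading states. They proposed a queue-architecture indexed by encoding scheme and first-hop state, and observed that a small set of encodings sacrifices part of the information-theoretic rate region.

This leaves open how large the sacrifice must be. The many queues might be an artifact of the schemes that have been tried, so that a better code would approach capacity with little storage. They might instead be a requirement of the channel. Deciding between these possibilities calls for a converse that holds for every code, and there are three obstacles to such a converse.

- First, a buffer need not consist of packets. The source can store arbitrary correlated functions of all the messages at the relays.
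- Second, a relay chooses its signal after seeing the entire fading state. The same stored bits can be used differently in each state, so counting states proves nothing.
- Finally, cut-set bounds do not depend on storage. The rates that we must exclude are achievable when buffers are large.

In this paper, we prove such a converse for a downlink with many low-power relays. Section II reviews earlier work, and Section III summarizes the results. Section IV gives the system model. Section V analyzes two queue-architectures, and Section VI proves the converse. Section VII concludes.

## II. Background: Precoding with Causal State Information

Back-pressure algorithms are throughput-optimal for bit-pipe networks [3] and extend to decode-and-forward cooperation [4]. For amplify-and-forward relaying, Jose, Ying and Vishwanath [2] introduced a virtual queue for every channel state. The encoding-based architecture of [1] reduces the number of queues, but that number remains exponential in the number of relays. These works establish optimality relative to a chosen family of coding schemes.

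When the first hop consists of noiseless links, the network of [1] is the downlink of a cloud radio access network. Two strategies are standard [5], [6]. In *data sharing*, which is a form of decode-and-forward, relays receive messages and do the precoding themselves. In *compression*, the source precodes and sends each relay one quantized signal, however many destinations there are. If the source knows the channel matrix in advance, distributed decode-forward and compression yield capacity approximations and scaling laws [7]–[9]. Kang, Simeone, Kang and Shamai [10] optimize both strategies under instantaneous and statistical channel knowledge and compare them numerically. None of these works bounds the performance of arbitrary codes with limited storage.

Suppose that crossing the first hop takes one coherence time, as in [1]. Data sharing is unaffected, because the relays see the current state. Compression remains possible only because the source can precode for states that have not yet occurred and let the relays wait. A similar wait for matching states causes the exponential delay of ergodic interference alignment [12], [13], and lower bounds on the channel diversity needed for alignment are known for linear schemes [14]. There is also a parallel with key predistribution, where stored data must serve a group of users chosen later [20], [21]. The bounds there concern exact agreement and secrecy, while beamforming benefits from any correlation.

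We therefore ask: if exponential storage is ruled out, how much can any cooperative code gain over decode-and-forward with ordinary bit queues?

## III. Main Results

In the many-relay downlink of Section IV, the answer is at most a factor of two.

Let $c$ be the rate of each first-hop link, in nats per symbol. Let the total relay power be $S/N$, so that $S$ is the signal-to-noise ratio at one destination when all relays beamform to it. This is the usual power scaling for large arrays [11]. The gain vectors of the relays are i.i.d. with identity second-moment matrix, which includes Rayleigh fading. Define

$$
R_{\rm DF}=\max_{0<p\le1}\ \min\Big\{\frac cp,\ K\ln\Big(1+\frac{Sp}{K}\Big)\Big\},\qquad \beta=1-e^{-c}. \tag{1}
$$

With all other parameters fixed and $N\to\infty$, we prove the following statements about sum throughput.

1. Decode-and-forward approaches $R_{\rm DF}$ with a backlog that does not grow with $N$.
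2. No code with average backlog $e^{o(N)}$ exceeds $2R_{\rm DF}$. This remains true with output feedback and cooperating destinations.
3. A state-based architecture with backlog $e^{O(N)}$ approaches $K\ln(1+\beta S/K)$. No code with any backlog exceeds $K\ln(1+S/K)$.

The second statement is the main contribution. The schemes in the other two use standard ideas.

For $S=sK$ with $s$ fixed, $R_{\rm DF}$ is asymptotic to $\sqrt{csK}$, while capacity is linear in $K$. Thus the bit-pipe view loses an unbounded factor against capacity, in agreement with [1], and yet it is within a factor of two of every scheme with subexponential backlog.

These statements take $N\to\infty$ before $K$ grows. For four-phase fading, we also treat $N\ge K^7$, and bound the throughput by $O(K^{3/4})$ when the backlog is at most $\exp(N/(40K^6))$.

The converse has two parts. A genie first reveals whatever is known, in an entropic sense, to more than a fraction $p$ of the relays. Since that information crossed many links, its rate is at most $c/p$. We then show that the remaining information receives at most a fraction $p$ of the beamforming gain, even though the signals are chosen after the fading is seen. The second part rests on a sampling inequality for conditional expectations, in which the number of samples needs to grow only as the logarithm of the entropy.

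## IV. System Model

A source has independent uniform messages for $K$ destinations, and reaches them through $N$ relays. We denote the collection of messages by $M$. Time consists of blocks $t=1,\dots,n$ of $T$ symbols each.

In block $t$, the gains from relay $i$ to the destinations form a vector $\mathbf g_i[t]\in\mathbb C^K$. These vectors are i.i.d. over $i$ and $t$. Their law is that of a vector $\mathbf g$ satisfying

$$\mathbb E[\mathbf g\mathbf g^*]=I .$$

The state $G[t]=(\mathbf g_1[t],\dots,\mathbf g_N[t])$ is revealed to all nodes at the start of block $t$. The *history* consists of the states revealed so far and any common randomness independent of the messages.

Relay $i$ enters block $t$ with buffer content $W_i[t]$, which takes finitely many values and is initially empty. The following operations take place in the block. Each is an arbitrary function of the stated arguments and the history.

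- From $M$, the source forms a symbol $F_i[t]$ for each relay. Its alphabet has size $e^{cT}$, which is an integer greater than one.
- From $W_i[t]$, relay $i$ forms its transmit symbols $X_i[t,u]$, $u=1,\dots,T$.
- From $W_i[t]$ and $F_i[t]$, relay $i$ forms $W_i[t+1]$.

Destination $k$ receives coordinate $k$ of

$$
\mathbf Y[t,u]=\mathbf V[t,u]+\mathbf Z[t,u],\qquad \mathbf V[t,u]=\frac{\sqrt S}{N}\sum_{i=1}^N\mathbf g_i[t]X_i[t,u],
$$

where the noise is i.i.d. $\mathcal{CN}(0,I)$. The average of $\mathbb E|X_i[t,u]|^2$ over $i,t,u$ is at most one.

The *backlog* of a code is

$$\frac1{nN}\sum_{t,i}H(W_i[t]).$$

Let $C(N,B)$ be the supremum of the sum rates, in nats per symbol, that are achievable with vanishing error probability as $n\to\infty$ and with backlog at most $B$.

A binary string of mean length $\ell$ has entropy at most $\ell\ln2+\ln(e(\ell+1))$. Upper bounds on $C(N,B)$ therefore cover queues of random length under a constraint on their mean. They also cover codes with unrestricted buffers and limited length, since the backlog never exceeds $ncT$.

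Both hops may be active together, so the converse also applies under the half-duplex constraint of [1]. Under that constraint, alternating the hops costs our schemes at most a factor of two.

### A. Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $(x)^+=\max(x,0)$. Let $\pi$ be the law of a finite-valued vector $W=(W_1,\dots,W_N)$. For functions on its support, $\pi(f)$ denotes the mean and $\|f\|_q$ the $L^q(\pi)$ norm. The operator $P_i$ is conditional expectation given $W_i$. For $h\ge0$,

$$\operatorname{Ent}(h)=\pi(h\ln h)-\pi(h)\ln\pi(h).$$

## V. Achievable Rates & Queue-Architectures

Both architectures operate in frames. What a relay receives in one frame is transmitted in the next and then discarded.

**Bit queues.** Each packet of message bits is sent to a fraction $p$ of the relays, which encode it and beamform using the current state.

**Lemma 1.** *Fix $K,S,c,T$ and the fading law. For every $R<R_{\rm DF}$, there is a constant $B_0$ such that $C(N,B_0)\ge R$ for all large $N$.*

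*Proof.* Choose a rational $p=a/b\le1$ and a rate $r$ with

$$R<Kr<\min\{c/p,\ K\ln(1+Sp/K)\}.$$

Fix $\delta>0$. For a large multiple $L$ of $T$, take a code of length $L$ with $\lceil e^{Lr}\rceil$ codewords, each of energy at most $L$, whose error probability on the Gaussian channel with signal-to-noise ratio $Sp/K$ is below $\delta$. A packet consists of one codeword index per destination. Let $D\in\mathbb C^{K\times L}$ have the corresponding codewords as rows.

Form $b$ groups of $\lfloor N/b\rfloor$ relays. A frame has $bL$ symbols and carries $b$ packets. Packet $j$ goes to groups $j,\dots,j+a-1$ modulo $b$. Since $aKr<bc$, this fits the links when $L$ is large. The backlog is at most $2bLc$.

The relays holding a packet transmit $\mathbf g_i^*D/\sqrt{pK}$, using the current gains for each column. This meets the power constraint, since a relay is active a fraction $p$ of the time. By the law of large numbers, the noiseless received matrix converges in probability to $\sqrt{Sp/K}\,D$. For large $N$, each index is therefore decoded with error probability below $2\delta$.

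Successive frames form a memoryless channel. By Fano's inequality and the channel coding theorem, outer codes achieve $(1-2\delta)r-(\ln2)/L$ per destination. They involve only the source and the destinations, so the backlog is unchanged. Take $\delta$ small and $L$ large. ∎

**State-based queues.** Partition $\mathbb C^K$ into finitely many cells, each of probability at least $\theta>0$. Let $\hat{\mathbf g}$ be the conditional mean of $\mathbf g$ given its cell. Then

$$
I-\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^*]=\mathbb E[(\mathbf g-\hat{\mathbf g})(\mathbf g-\hat{\mathbf g})^*]\succeq0, \tag{2}
$$

and $\mathbb E|\mathbf g-\hat{\mathbf g}|^2$ can be made arbitrarily small. Following [1], [2], each relay keeps a queue for every value of the quantized state $(\hat{\mathbf g}_1,\dots,\hat{\mathbf g}_N)$.

The stored signals are compressed by a random quantizer $Q$. It draws $e^{cL}$ independent uniform points on the sphere of radius $\sqrt L$ in $\mathbb C^L$, and maps $v$ to the nearest one. By symmetry,

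$$\mathbb E[Q(v)\mid v]=\rho_L\sqrt L\,v/|v|$$

for a constant $\rho_L\in[0,1]$. A spherical cap whose angular radius has cosine $\rho\in(0,1)$ has measure $(1-\rho^2)^{L+o(L)}$ [22]. Hence $\rho_L\to\sqrt\beta$.

**Lemma 2.** *Let $L$ be a multiple of $T$ and let $0<\delta<1/3$. Write $g^k$ for coordinate $k$ of $\mathbf g$, and put*

$$
\mu=\max_k\frac{\mathbb E[|g^k|^2|\hat{\mathbf g}|^2]}{K},\qquad
\epsilon=\sqrt{S/K}\,\big\|I-\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^*]\big\|+\sqrt{S\mu}\,\big(N^{-1/2}+L^{-1/2}\big).
$$

*For $B=2cT\lceil L\delta^{-3}\theta^{-N}\rceil$,*

$$
C(N,B)\ge(1-3\delta)K\ln\bigg(1+\bigg[\frac{(\rho_L\sqrt{S/K}-\epsilon)^+}{1+\epsilon}\bigg]^2\bigg). \tag{3}
$$

*In particular, with the other parameters fixed, every rate below $K\ln(1+\beta S/K)$ is achievable for large $N$ with backlog $e^{O(N)}$.*

*Proof.* A frame has $n_0=\lceil L\delta^{-3}\theta^{-N}\rceil$ blocks. For each quantized state $\sigma=(\sigma_1,\dots,\sigma_N)$, of probability $q_\sigma\ge\theta^N$, the source prepares

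$$\lfloor(1-\delta)n_0q_\sigma T/L\rfloor\ \ge\ (1-2\delta)n_0q_\sigma T/L$$

packets. A packet is a matrix $D\in\mathbb C^{K\times L}$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and row $D_k$ is the channel input for destination $k$.

The source computes $v_i=\sigma_i^*D/|\sigma_i|$ and sends relay $i$ the index of $Q_i(v_i)$. The quantizers are independent across relays and packets. In the next frame, the relay transmits $|\sigma_i|Q_i(v_i)/\sqrt K$ during blocks whose quantized state is $\sigma$. It is silent if $\sigma_i=0$. The packet counts ensure that the link, power and backlog constraints hold. By Chebyshev's inequality, each packet is transmitted completely with probability at least $1-\delta$.

Consider a transmitted packet, with $\sigma$ drawn according to $q_\sigma$. Destination $k$ receives

$$Y_k=\frac{\sqrt S}{N}\sum_i\zeta_i+Z_k,$$

where $\zeta_i$ is the signal of relay $i$ multiplied symbol by symbol by its gains. Given $D$, the $\zeta_i$ are i.i.d. They satisfy $\mathbb E|\zeta_i|^2\le\mu L$ and

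$$
\mathbb E[\zeta_i\mid D]=\frac{\rho_L}{\sqrt K}\big(\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^*]D\big)_k+e_0 .
$$

Here $e_0$ is the error made in replacing $\sqrt L\,v_i/|v_i|$ by $v_i$. Given $\sigma_i\ne0$, the vector $v_i$ is standard Gaussian, so $\mathbb E(|v_i|-\sqrt L)^2\le1$. Thus $\mathbb E|e_0|^2\le\mu$. The triangle inequality gives

$$Y_k=\rho_L\sqrt{S/K}\,D_k+Z_k+e,\qquad \mathbb E|e|^2\le\epsilon^2L .$$

The scalar regression coefficient of $Y_k$ on $D_k$ therefore has modulus at least $\rho_L\sqrt{S/K}-\epsilon$, and the residual power is at most $(1+\epsilon)^2$. Bound the conditional entropy of $D_k$ by that of a Gaussian with the linear estimation error, as in [23]. This shows that $I(D_k;Y_k)/L$ is at least the logarithm in (3).

Since $D$ is independent of $\sigma$, we have $I(D_k;Y_k\mid\sigma)\ge I(D_k;Y_k)$. The inputs of different packets are independent, so the mutual information of a frame is at least the sum over its packets. Coding across frames proves (3). For the last assertion, choose a fine partition, a small $\delta$ and a large $L$, all independent of $N$. ∎

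Next, we show that exponential backlog is needed by every code whose rate exceeds $2R_{\rm DF}$.

## VI. Throughput Limit for Arbitrary Codes

All upper bounds in this section remain valid if past channel outputs are added to the history and the destinations decode jointly.

**Theorem 3.** *Fix $K$, $S$, the fading law, $p\in(0,1]$ and $\eta>0$. There are $\kappa>0$ and $N_0$ such that, for all $N\ge N_0$ and all $c$ and $T$,*

$$
C(N,e^{\kappa N})\le\frac cp+K\ln\Big(1+\frac{Sp}{K}\Big)+\eta, \tag{4}
$$

$$
C(N,\infty)\le K\ln\Big(1+\frac SK\Big)+\eta. \tag{5}
$$

**Corollary 4.** *Fix $K,S,c,T$ and the fading law. If $B_N\to\infty$ and $\ln B_N=o(N)$, then*

$$
R_{\rm DF}\le\liminf_{N\to\infty}C(N,B_N)\le\limsup_{N\to\infty}C(N,B_N)\le2R_{\rm DF}\le2\sqrt{cS}.
$$

*For every $R$ with $2R_{\rm DF}<R<K\ln(1+\beta S/K)$, the backlog needed to achieve $R$ is $e^{\Theta(N)}$.*

*Proof.* If $c\ge K\ln(1+S/K)$, then $R_{\rm DF}=K\ln(1+S/K)$ and we use (5). Otherwise, for some $p$ both terms in (1) equal $R_{\rm DF}$, and we use (4) with this $p$. The product of the two terms is at most $cS$, so $R_{\rm DF}\le\sqrt{cS}$. Lemmas 1 and 2 supply the achievability statements. ∎

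For $S=sK$, the choice $p=\sqrt{c/(sK)}$ shows that $R_{\rm DF}\sim\sqrt{csK}$ as $K\to\infty$. This gives the square-root law.

The constants $\kappa$ and $N_0$ in our proof deteriorate rapidly with $K$. The next theorem gives a weaker exponent, but requires only polynomially many relays.

**Theorem 5.** *Fix $c,s,T$. Let $S=sK$, and let the gains be i.i.d. uniform on the fourth roots of unity. As $K\to\infty$, uniformly over $N\ge K^7$,*

$$
C\big(N,e^{N/(40K^6)}\big)\le(c+10s)K^{3/4}+O(1),\qquad
C\big(N,5^{KN}\big)\ge K\big(\ln(1+\beta s)-o(1)\big).
$$

The proofs use three lemmas. Call the law $\pi$ of $W$ *$p$-dispersed* if

$$
\frac1N\sum_i\operatorname{Ent}(P_ih)\le p\operatorname{Ent}(h)\qquad\text{for all }h\ge0. \tag{6}
$$

This is a strong data-processing inequality [15] for the channel that reveals a random buffer. Substituting $h=1+tf$ and letting $t\to0$ gives

$$
\frac1N\sum_i\|P_if\|_2^2\le p\|f\|_2^2\qquad\text{whenever }\pi(f)=0. \tag{7}
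$$

This extends coordinatewise from real to complex vector-valued $f$.

**Lemma 6.** *For every finite-valued $W$ and $p\in(0,1]$, there is a finite-valued $U$ such that every conditional law of $W$ given $U$ is $p$-dispersed and*

$$p\,I(U;W)\le\frac1N\sum_iI(U;W_i).$$

The next lemma is the central step.

**Lemma 7.** *Let $\pi$ be $p$-dispersed with entropy $H$, where $p\in(0,1]$. Let $\xi_1,\dots,\xi_N$ be i.i.d. vectors in $\mathbb C^d$ with $\mathbb E[\xi_i\xi_i^*]\preceq I$ and $|\xi_i|^2\le\Gamma$, where $\Gamma\ge1$. Let $0<\delta\le1$. There is a function $\Delta\ge0$ of $(\xi_1,\dots,\xi_N)$ such that, simultaneously for all $\mathbb C^d$-valued $f$ with $\pi(f)=0$,*

$$
\frac1N\sum_i\|P_i(\xi_i^*f)\|_2^2\le\sqrt d\,(p+4\delta)\|f\|_2^2+\Delta\|f\|_\infty^2, \tag{8}
$$

*and*

$$
\mathbb E\Delta\le12\,d\,\Gamma^2(H+1)\exp\Big(\frac3\delta-\frac{\delta^4N}{20\Gamma^3}\Big). \tag{9}
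$$

Matrix Chernoff bounds [18], [19] carry the dimension of the function space as a prefactor. That dimension is at least $e^H$, which is too large to be useful here. In (9) the dependence on $H$ is linear.

The last lemma disposes of rare signals of large amplitude.

**Lemma 8.** *Let $\mathbf V\in\mathbb C^K$ satisfy $\mathbb E|\mathbf V|\le m$, where $m\ge1$. Let $\Omega$ be any random element, and let $\mathbf Z\sim\mathcal{CN}(0,I)$ be independent of $(\mathbf V,\Omega)$. Let $\mathbf V_0$ be the projection of $\mathbf V$ onto the ball of radius $\Lambda$, and put $f=\mathbf V_0-\mathbb E[\mathbf V_0\mid\Omega]$. Then $\mathbb E|f|^2\le\operatorname{Re}\mathbb E[f^*\mathbf V]$ and, for $0<\lambda<1$,*

$$
I(\mathbf V;\mathbf V+\mathbf Z\mid\Omega)\le K\ln\Big(1+\frac{\mathbb E|f|^2}{(1-\lambda)K}\Big)+\frac{10Km}{\sqrt{\lambda\Lambda}} .
$$

### A. Proof of Lemma 6

We use the convex-envelope description of strong data processing from [16]. Passing to an extremal object to obtain an inequality for all its parts is also the idea of Petridis's argument [17].

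For a law $\nu$ with marginals $\nu_i$, put

$$\Phi(\nu)=\frac1N\sum_iH(\nu_i)-pH(\nu).$$

Among all representations of the law of $W$ as a mixture, choose one that minimizes the mean of $\Phi$. By continuity and Carathéodory's theorem, there is a minimizer with finitely many components. Let $U$ label the component. Comparison with the trivial mixture gives the stated information inequality.

Let $\nu$ be a component and let $h$ be a probability density with respect to $\nu$. For small $t>0$, split $\nu$ into $h\nu$, with weight $t$, and $(1-th)\nu/(1-t)$, with weight $1-t$. The label $U'$ of this split satisfies

$$I(U';W)=t\operatorname{Ent}(h)+O(t^2),\qquad I(U';W_i)=t\operatorname{Ent}(P_ih)+O(t^2),$$

with all quantities computed under $\nu$. By minimality, $\frac1N\sum_iI(U';W_i)\le pI(U';W)$. Letting $t\to0$ proves (6) for densities, and homogeneity gives the general case. ∎

### B. Proof of Lemma 7

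On $\mathbb C^d$-valued functions, define

$$A=\frac1N\sum_i\xi_i\xi_i^*\otimes P_i .$$

The left side of (8) is $\langle f,Af\rangle$. We have $0\preceq A\preceq\Gamma I$, and $A$ preserves both the constants and the mean-zero functions. We bound a high power of $A$ by following a point mass along a random sequence of relays. Put

$$
q=\sqrt d\,(p+3\delta),\qquad\gamma=\sqrt d\,(p+4\delta),\qquad b=\lceil\Gamma^2/\delta^2\rceil,\qquad J=\lfloor\delta^3N/(2\Gamma^3)\rfloor .
$$

Then $Jb\le\delta N/\Gamma$.

*Step 1: Sampling relays.* Let $i_1,i_2,\dots$ be independent uniform indices, independent of $\xi=(\xi_1,\dots,\xi_N)$. Put $A_r=\xi_{i_r}\xi_{i_r}^*\otimes P_{i_r}$. Given $\xi$, these operators are i.i.d. with mean $A$.

Let $\mathcal F_r$ be generated by $i_1,\dots,i_r$ and $\xi_{i_1},\dots,\xi_{i_r}$, and suppose $r<Jb$. Given $\mathcal F_r$, the next index repeats an earlier one with probability at most $\delta/\Gamma$. At an unused index, $\xi_i$ still has its original law, and Cauchy–Schwarz gives $\mathbb E|\xi_i\xi_i^*v|\le\sqrt d\,|v|$. At a used index, we have $|\xi_i\xi_i^*v|\le\Gamma|v|$ and $\operatorname{Ent}(P_ih)\le\operatorname{Ent}(h)$.

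Consequently, for $\mathcal F_r$-measurable $v\in\mathbb C^d$ and $h\ge0$, the vector $v'=\xi_{i_{r+1}}\xi_{i_{r+1}}^*v$ satisfies

$$
\mathbb E\big[|v'|\mid\mathcal F_r\big]\le(\sqrt d+\delta)|v|, \tag{10}
$$

$$
\mathbb E\big[|v'|\operatorname{Ent}(P_{i_{r+1}}h)\mid\mathcal F_r\big]\le(\sqrt d\,p+\delta)\,|v|\operatorname{Ent}(h), \tag{11}
$$

where (11) uses (6). In the same way,

$$0\preceq\mathbb E[A_{r+1}\mid\mathcal F_r]\preceq I\otimes\frac1N\sum_iP_i+\delta I.$$

By (7), this conditional mean has norm at most $p+\delta$ on mean-zero functions.

*Step 2: Decay in $L^2$.* Let $0\le j\le J$, and let $\phi$ be an $\mathcal F_j$-measurable function with $\pi(\phi)=0$. We claim that

$$
\mathbb E\|A^{J-j}\phi\|_2\le q^{J-j}\,\mathbb E\|\phi\|_2 . \tag{12}
$$

Divide the samples after time $j$ into $J-j$ consecutive batches of size $b$. Let $\bar A_1,\dots,\bar A_{J-j}$ be their averages. No sample beyond time $Jb$ is used.

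Write each term of $\bar A_1\phi$ as its conditional mean plus a martingale difference. By Step 1, the average of the conditional means has norm at most $(p+\delta)\|\phi\|_2$. The differences are orthogonal, and each has conditional second moment at most $\Gamma^2\|\phi\|_2^2$. Hence

$$\mathbb E\big[\|\bar A_1\phi\|_2\mid\mathcal F_j\big]\le(p+\delta+\Gamma/\sqrt b)\|\phi\|_2\le q\|\phi\|_2 .$$

The same estimate applies to each later batch, conditionally on the earlier ones. Since

$$A^{J-j}\phi=\mathbb E\big[\bar A_{J-j}\cdots\bar A_1\phi\mid\xi,i_1,\dots,i_j\big],$$

Jensen's inequality proves (12).

*Step 3: Decomposing a point mass.* A point mass may have a very large $L^2$ norm, so we do not apply (12) to it directly. We remove a bounded part at each step and control the remainder by its entropy.

Fix $w$ in the support of $\pi$ and a unit vector $v_0\in\mathbb C^d$. Start with $h_0=\mathbf 1_{\{w\}}/\pi(w)$, and define

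$$
y_j=P_{i_j}h_{j-1},\qquad h_j=y_j\,\mathbf 1_{\{y_j>e^{1/\delta}\pi(h_{j-1})\}},\qquad r_j=y_j-h_j,\qquad v_j=\xi_{i_j}\xi_{i_j}^*v_{j-1}.
$$

Write $m_j=\pi(h_j)$, so that $m_j\le m_{j-1}=\pi(y_j)$. If $m_j>0$, then

$$\operatorname{Ent}(h_j)=\pi\Big(h_j\ln\frac{y_j}{m_{j-1}}\Big)+m_j\ln\frac{m_{j-1}}{m_j}.$$

The first term is at least $m_j/\delta$. Because $x\ln x\ge-1/e$, it is at most $\operatorname{Ent}(y_j)+m_{j-1}/e$. The second term lies in $[0,m_{j-1}/e]$. Therefore

$$
m_j/\delta\le\operatorname{Ent}(h_j)\le\operatorname{Ent}(y_j)+m_{j-1}, \tag{13}
$$

and this also holds when $m_j=0$.

Put $\Psi_0=\ln(1/\pi(w))+1/\delta$ and $\Psi_j=\operatorname{Ent}(h_j)$ for $j\ge1$. For all $j\ge0$, we then have $\operatorname{Ent}(h_j)\le\Psi_j$ and $m_j\le\delta\Psi_j$. Combining (10), (11) and (13) gives, for $1\le j\le J$,

$$
\mathbb E[|v_j|\Psi_j]\le\big(\sqrt d\,p+\delta+\delta(\sqrt d+\delta)\big)\,\mathbb E[|v_{j-1}|\Psi_{j-1}]\le q\,\mathbb E[|v_{j-1}|\Psi_{j-1}].
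$$

Thus $\mathbb E[|v_j|\Psi_j]\le q^j\Psi_0$.

Let $\phi_j=v_j(r_j-\pi(r_j))$. Since $0\le r_j\le e^{1/\delta}m_{j-1}$, $|v_j|\le\Gamma|v_{j-1}|$ and $\delta\le q$, we obtain

$$
\mathbb E[|v_J|m_J]\le q^J\Psi_0,\qquad \mathbb E\|\phi_j\|_2\le\Gamma e^{1/\delta}q^j\Psi_0 . \tag{14}
$$

By construction, $A_j(v_{j-1}h_{j-1})=v_jh_j+v_jr_j$. Taking expectations given $\xi$ and iterating gives

$$
A^J(v_0h_0)=\mathbb E\Big[v_Jh_J+\sum_{j=1}^JA^{J-j}(v_jr_j)\ \Big|\ \xi\Big].
$$

A mean-zero $f$ is orthogonal to the constants, which $A$ preserves. Hence $|\langle f,A^J(v_0h_0)\rangle|\le\|f\|_\infty\,\Theta(w,v_0)$, where

$$
\Theta(w,v_0)=\mathbb E\Big[|v_J|m_J+\sum_{j=1}^J\|A^{J-j}\phi_j\|_2\ \Big|\ \xi\Big]
$$

does not depend on $f$. By (12) and (14),

$$\mathbb E\,\Theta(w,v_0)\le(J+1)\Gamma e^{1/\delta}q^J\Psi_0 .$$

*Step 4: Returning to $A$.* Expand $f$ in point masses and in the standard basis $e_1,\dots,e_d$. Step 3 gives

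$$\langle f,A^Jf\rangle\le\|f\|_\infty^2\,\bar\Theta,\qquad\bar\Theta=\sum_w\pi(w)\sum_{a=1}^d\Theta(w,e_a).$$

For $0\le x\le\Gamma$, we have $x\le\gamma+\Gamma(x/\gamma)^J$. Applying this to the spectrum of $A$ proves (8) with $\Delta=\Gamma\gamma^{-J}\bar\Theta$.

The $\pi$-average of $\Psi_0$ is $H+1/\delta$, and $q/\gamma\le1-\delta/5$. Therefore

$$\mathbb E\Delta\le d\,\Gamma^2(H+1/\delta)(J+1)\,e^{1/\delta-\delta J/5}.$$

The bounds $J+1\le(10/\delta)e^{\delta J/10}$, $\delta^{-2}\le e^{2/\delta}$ and $J\ge\delta^3N/(2\Gamma^3)-1$ now give (9). ∎

### C. Proof of Lemma 8

Let $\mathbf V'$ be a conditionally independent copy of $\mathbf V$ given $\Omega$, with projection $\mathbf V_0'$. Projection onto a convex set satisfies

$$|\mathbf V_0-\mathbf V_0'|^2\le\operatorname{Re}\,(\mathbf V_0-\mathbf V_0')^*(\mathbf V-\mathbf V').$$

Taking expectations proves the first assertion.

Put $\mathbf V_1=\mathbf V-\mathbf V_0$. Split the noise as $\sqrt{1-\lambda}\,\mathbf Z_0+\sqrt\lambda\,\mathbf Z_1$, with independent standard Gaussian vectors. By data processing, the mutual information is at most

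$$I(\mathbf V_0;\mathbf V_0+\sqrt{1-\lambda}\,\mathbf Z_0\mid\Omega)+I(\mathbf V_1;\mathbf V_1+\sqrt\lambda\,\mathbf Z_1).$$

The Gaussian maximum-entropy bound and Jensen's inequality bound the first term by the logarithmic term in the lemma.

The vector $\mathbf V_1$ vanishes outside the event $\{|\mathbf V|>\Lambda\}$, whose probability is $\alpha\le m/\Lambda$. We may assume $\alpha>0$. The indicator of this event has entropy at most $2\sqrt\alpha$, and the conditional mean of $|\mathbf V_1|$ on the event is at most $m/\alpha$.

Comparison with the density proportional to $(1+|y|^2)^{-2}$ shows that the differential entropy of a complex variable $Y$ exceeds that of $\mathcal{CN}(0,1)$ by at most $4\ln(1+\mathbb E|Y|)$. Apply this, on the event, to each coordinate of $\mathbf V_1/\sqrt\lambda+\mathbf Z_1$. Using $\ln(2+x)\le1+\sqrt x$, the second term is at most

$$
2\sqrt\alpha+4K\alpha\ln\Big(2+\frac{m}{\alpha\sqrt\lambda}\Big)\le10K\sqrt{\alpha m/\lambda}\le\frac{10Km}{\sqrt{\lambda\Lambda}}.\qquad∎
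$$

### D. Proof of Theorem 3

Consider any code with backlog at most $B$, possibly using output feedback.

*Step 1: The genie.* Let $\Pi_1$ be the common randomness, and define

$$\Pi_{t+1}=(\Pi_t,\,U_t,\,G[t],\,\mathbf Y[t]),$$

where $\mathbf Y[t]$ collects the outputs in block $t$. The variable $U_t$ is obtained by applying Lemma 6 to the conditional law of $W[t]$ given $\Pi_t$. It is generated from $(W[t],\Pi_t)$ with fresh randomness. The minimizer in that lemma can be selected measurably, since the minimization is continuous over a compact set. The genie does not affect the operation of the code.

The state $G[t]$ is independent of $(M,W[t],\Pi_t,U_t)$. Hence

$$
I(M;\Pi_{n+1})=\sum_tI(M;U_t\mid\Pi_t)+\sum_tI(M;\mathbf Y[t]\mid\Pi_t,U_t,G[t]). \tag{15}
$$

Let $F_i$ denote everything sent to relay $i$ during the $n$ blocks. Then $W_i[t]$ is a function of $(F_i,\Pi_t)$. By data processing, Lemma 6 and the chain rule,

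$$
\sum_tI(M;U_t\mid\Pi_t)\le\sum_tI(W[t];U_t\mid\Pi_t)\le\frac1{pN}\sum_{i,t}I(F_i;U_t\mid\Pi_t)\le\frac1{pN}\sum_iH(F_i)\le\frac{ncT}{p}.
$$

*Step 2: Reduction to one symbol.* Choose $(t,u)$ uniformly and independently of everything else. Put $\Omega=(t,u,\Pi_t,U_t,G[t])$, and drop the time indices. Subadditivity of entropy bounds the second sum in (15) by $nT\,I(\mathbf V;\mathbf V+\mathbf Z\mid\Omega)$.

The power constraint gives $\mathbb E|\mathbf V|\le\sqrt{SK}$. Apply Lemma 8 with $m=\max\{1,\sqrt{SK}\}$, and write $\tau=\mathbb E|f|^2$. Then

$$
\frac{I(M;\Pi_{n+1})}{nT}\le\frac cp+K\ln\Big(1+\frac{\tau}{(1-\lambda)K}\Big)+\frac{10Km}{\sqrt{\lambda\Lambda}} . \tag{16}
$$

By Fano's inequality, any bound on the right side that is uniform over codes bounds $C(N,B)$.

Given $\Omega$, the law of $W$ is $p$-dispersed. This law is determined by $(t,\Pi_t,U_t)$, which is independent of $G$, and its expected entropy is at most $NB$. Under this law, $f$ is a mean-zero function of $W$ with $|f|\le2\Lambda$. The function may depend on $G$ in any way, which is permitted because (8) holds simultaneously for all functions.

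Let $P_i$ refer to this conditional law, and put

$$\mathcal E=\frac1N\sum_i\mathbb E\|P_i(\mathbf g_i^*f)\|_2^2 .$$

Since $X_i$ is a function of $(\Omega,W_i)$, Lemma 8, Cauchy–Schwarz and the power constraint give

$$
\tau\le\operatorname{Re}\mathbb E[f^*\mathbf V]=\frac{\sqrt S}{N}\sum_i\operatorname{Re}\mathbb E\Big[\overline{P_i(\mathbf g_i^*f)}\,X_i\Big]\le\sqrt{S\mathcal E}.
$$

Consequently, for any $\gamma,\varepsilon\ge0$,

$$
\mathcal E\le\gamma\tau+\varepsilon\quad\Longrightarrow\quad\tau\le S\gamma+\sqrt{S\varepsilon}. \tag{17}
$$

*Step 3: Bounding the beamforming gain.* Quantize the gains as in Section V, and define $\hat{\mathcal E}$ like $\mathcal E$ with $\hat{\mathbf g}_i$ in place of $\mathbf g_i$. Since each $P_i$ is a contraction, for $0<\delta<1$,

$$\mathcal E\le(1+\delta)\hat{\mathcal E}+4\Lambda^2(1+1/\delta)\,\mathbb E|\mathbf g-\hat{\mathbf g}|^2 .$$

For each value $\mathbf a$ of $\hat{\mathbf g}$, of probability $\theta_{\mathbf a}\ge\theta$, put $\xi_i^{\mathbf a}=\mathbf 1_{\{\hat{\mathbf g}_i=\mathbf a\}}/\sqrt{\theta_{\mathbf a}}$. Then

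$$
\hat{\mathcal E}=\sum_{\mathbf a}\theta_{\mathbf a}\,\mathbb E\Big[\frac1N\sum_i\|P_i(\xi_i^{\mathbf a}\,\mathbf a^*f)\|_2^2\Big].
$$

Condition on $(t,u,\Pi_t,U_t)$ and apply Lemma 7 to each term, with $d=1$ and $\Gamma=1/\theta$. By (2), we have $\sum_{\mathbf a}\theta_{\mathbf a}\mathbf a\mathbf a^*\preceq I$ and $\sum_{\mathbf a}\theta_{\mathbf a}|\mathbf a|^2\le K$. Since (9) is affine in the entropy, averaging gives

$$
\hat{\mathcal E}\le(p+4\delta)\tau+48K\Lambda^2\theta^{-2}(NB+1)\exp\Big(\frac3\delta-\frac{\delta^4\theta^3N}{20}\Big). \tag{18}
$$

We now choose the constants in order.

1. Take $\lambda=\delta$ so small that
$$K\ln\Big(1+\frac{S(1+\delta)(p+4\delta)}{(1-\delta)K}\Big)\le K\ln\Big(1+\frac{Sp}K\Big)+\frac\eta3 .$$
2. Take $\Lambda$ so large that the last term of (16) is at most $\eta/3$.
3. Define $\varepsilon$ by $\sqrt{S\varepsilon}=(1-\delta)\eta/3$. Choose the partition so that $4\Lambda^2(1+1/\delta)\mathbb E|\mathbf g-\hat{\mathbf g}|^2\le\varepsilon/2$.
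4. Put $\kappa=\delta^4\theta^3/40$. For $B=e^{\kappa N}$ and large $N$, the last term of (18) is at most $\varepsilon/4$.

These choices give $\mathcal E\le(1+\delta)(p+4\delta)\tau+\varepsilon$. Substituting (17) into (16) proves (4). None of the choices depends on $c$, $T$ or the code.

For (5), omit the genie, so that (16) holds without the term $c/p$. Since each $P_i$ is a contraction,

$$\mathcal E\le\tau+4\Lambda^2\,\mathbb E\Big\|\frac1N\sum_i\mathbf g_i\mathbf g_i^*-I\Big\| .$$

The last expectation tends to zero by the law of large numbers in $L^1$. Use (17) with $\gamma=1$, and take $\lambda$ small, then $\Lambda$ large, then $N$ large. ∎

### E. Proof of Theorem 5

Steps 1 and 2 of the preceding proof hold for every $K$ and $N$. Take $p=K^{-3/4}$, $\lambda=1/2$ and $\Lambda=K^4$. The last term of (16) is then $O(1)$.

Apply Lemma 7 directly to $\xi_i=\mathbf g_i$, with $d=\Gamma=K$ and $\delta=p$. This gives $\mathcal E\le5K^{-1/4}\tau+\varepsilon$, where

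$$\varepsilon=48K^{11}(NB+1)\exp\Big(3K^{3/4}-\frac{N}{20K^6}\Big).$$

Put $x=N/K^6$, so that $K\le x$ and $N\le x^7$. For $B=e^{x/40}$, the quantity $S\varepsilon$ is at most a fixed polynomial in $x$ times $\exp(3x^{3/4}-x/40)$. It therefore tends to zero, uniformly over $N\ge K^7$.

By (17), $\tau\le5sK^{3/4}+o(1)$. The right side of (16) is at most $cK^{3/4}+2\tau+O(1)$, which proves the upper bound.

For the lower bound, use Lemma 2 with $\hat{\mathbf g}=\mathbf g$, $\theta=4^{-K}$, $L=TK^2$ and $\delta=1/K$. Then $\mu=1$, $\epsilon\to0$ and $\rho_L\to\sqrt\beta$. The backlog is at most $5^{KN}$ for large $K$. ∎

## VII. Conclusion

We studied a downlink with noiseless first-hop links, a one-block forwarding latency and many low-power relays. For a fixed number of destinations, decode-and-forward with bounded bit queues asymptotically achieves at least half the sum throughput of every code with subexponential backlog. Storing precoded signals can increase the throughput by a factor of order $\sqrt K$, but every code that gains more than a factor of two needs backlog exponential in the number of relays. In this network, the exponential storage of state-based architectures cannot be avoided by better coding.

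Three questions remain open: whether the factor of two can be removed for large $K$, whether the exponent $3/4$ in Theorem 5 can be lowered to $1/2$, and what happens when the first hop is noisy and the relays store analog observations.
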